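# When Open-Loop Tubes Are Lossless: Avoiding One Convex Obstacle under Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) for reach-avoid-stay (RAS) tasks can enforce avoidance by separating an open-loop disturbance tube from a convex obstacle. We ask for which plants such a tube accepts every initial state from which some feedback policy is safe. We consider sampled controllable linear plants with a position of dimension at least two. The disturbance enters through the input, and the compact convex input and disturbance sets satisfy $-W\subseteq U$. The only state constraint is that the position avoids one open convex set, also between samples. In this setting, open-loop tubes are lossless for all such sets, horizons and sampling periods if and only if the transfer matrix is $\frac{b_1s+b_0}{s(s+\alpha)}M$ with $b_0,b_1\ge0$. This class contains the double integrator, with or without isotropic drag. For these plants, one constant input and one separating hyperplane are as good as any feedback. This yields an exact formula for the maximal robust safe set and a family of convex, robustly recursively feasible MPC problems that covers it. For single integrators and damped or undamped double integrators, with a bounded obstacle and a compact convex target that can be held with some input slack, the same set is the exact domain of the RAS task.

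## 1. Introduction

Controllers for temporal logic specifications are often assembled from low-level controllers, each of which reaches a target, stays there, and avoids a forbidden region [1, 2]. When the logical context changes, a new low-level controller takes over from whatever state the plant is in. The set of states from which it can guarantee avoidance therefore limits the whole architecture. Under bounded inputs and disturbances, the largest such set is the solution of a dynamic game, and it is usually replaced by an inner approximation.

As an illustration, consider a robot with inertia that moves quickly toward a pillar while an unknown force acts on it. It can brake, or swerve to either side. With feedback, it can also begin one maneuver, observe the disturbance, and then change to another. An open-loop plan has to commit at once, and its tube of possible positions widens quadratically in time. One would therefore expect some states to be safe with feedback and unsafe without it.

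The robust MPC of Bahari Kordabad, Nayak, Soudjani and Schmuck [1] uses such open-loop tubes. It takes the avoid set to be convex and separates the tube from it by one dual direction per prediction step. The resulting constraints are bilinear in the directions and the predicted states, and recursive feasibility is established for the nominal dynamics. The feasible sets reported in [1] are considerably larger than those of the Lyapunov-based design in [2]. This raises two questions. How far is the open-loop tube constraint from the best that any controller can do? And how many different directions does it need?

We answer these questions for one convex obstacle and for disturbances that enter through the input and are dominated by it. For the robot above, the expectation is wrong: feedback adds no safe states, and one direction is enough. We also determine all the linear plants for which this happens.

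**Related Work.** The conservatism of open-loop predictions is the standard motivation for feedback and tube MPC [3, 4]. Work on exact or tight safe sets follows two lines: (I) differential games, and (II) geometric collision avoidance.

Within (I), Hamilton–Jacobi methods compute the safe set on a grid [5]. Open-loop constructions are known to be exact for simple motions with a convex terminal set [6], and for linear games that satisfy a regularity condition [7]. Their analytic counterpart is the Hopf formula [8], which has been applied to linear games [9]. The single-integrator case of our result belongs to this classical theory. These formulas concern the position at a prescribed time. A plant with inertia, however, may be unable to avoid the obstacle at all times even though it can avoid it at each time separately. The disturbance strategy that we use is a fixed response to the current input, an idea from Pontryagin's direct method [10].

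Within (II), the unsafe states are known as inevitable collision states [11]. For the double integrator, braking toward a hyperplane gives a barrier function [12]. Trende and Ögren [13] optimize the orientation of this hyperplane (see also [14]). They prove safety and recursive feasibility, and show that one hyperplane certifies a stopping trajectory whose convex hull misses the obstacle. Gao et al. [15] describe the constant accelerations that collide with a disc in the plane, together with supporting half-planes of that set. Thus the half-space certificate below is known as a sufficient condition. To our knowledge, its necessity against arbitrary feedback for plants with inertia is new, and so is the characterization of the plants.

**Contributions.** Under Assumptions 1 and 2 below, we prove the following.

▷ If the transfer matrix is $\frac{b_1s+b_0}{s(s+\alpha)}M$ with $b_0,b_1\ge0$, then every state that is safe under some feedback is safe under a constant input, behind a single hyperplane. This holds on finite and infinite horizons (Theorem 7).

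▷ For every other plant, there is an instance in which feedback is safe and no open-loop input is, for all sufficiently small sampling periods (Theorem 10).

▷ For the plants of Theorem 7, we obtain the exact value of the avoidance game, and convex MPC problems whose feasible sets cover the maximal safe set (Corollaries 11 and 12).

▷ For single integrators and damped or undamped double integrators, with a bounded obstacle and a target that can be held with input slack, we determine the states from which the RAS task is solvable. Sure satisfaction, and almost-sure satisfaction under noise with support $W$, give the same set (Theorem 14).

**Outline.** Section 2 introduces the model and the problem. Section 3 proves losslessness, and Section 4 proves the converse. Section 5 derives the consequences for certificates, MPC and RAS tasks. Section 6 gives examples, two of which show the limits of the setting, and Section 7 concludes.

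## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Sums and differences of sets are taken elementwise. The support function of a set $E$ is $\sigma_E(y):=\sup_{e\in E}y^\top e$. We use three facts from convex analysis [16, §§11, 13]:

- Disjoint nonempty convex sets can be weakly separated by a unit vector.
- Inclusion between closed convex sets is equivalent to the inequality between their support functions.
- A lower semicontinuous sublinear function $\rho:\mathbb R^d\to(-\infty,\infty]$ with $\rho(0)=0$ is the support function of a nonempty closed convex set.

### 2.1 Plant and Obstacle

We consider the plant

$$\dot x=Fx+G(u+w),\qquad p=Hx\in\mathbb R^d,\tag{1}$$

where $p$ is the position. The input and the disturbance take constant values $u_k\in U$ and $w_k\in W$ on each sampling interval $[k\tau,(k+1)\tau)$. The sampled state satisfies

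$$x_{k+1}=Ax_k+Bu_k+Bw_k,\qquad A=e^{F\tau},\quad B=\int_0^\tau e^{Fr}\,dr\;G.$$

This is the model of [1] with the disturbance matrix equal to $B$, as in the simulations there. We require avoidance at all times, so that the position cannot jump over the obstacle.

**Assumption 1 (Plant).** The pair $(F,G)$ is controllable, and $H$ has rank $d\ge2$.

**Assumption 2 (Sets).** The sets $U$ and $W$ are nonempty, compact and convex, with $-W\subseteq U$. The avoid set $\mathcal A\subseteq\mathbb R^d$ is nonempty, open and convex.

Define $f_x(t):=He^{Ft}x$ and $K(t):=He^{Ft}G$. The position from the initial state $x$ is

$$p(t)=f_x(t)+\int_0^tK(t-r)\big(u(r)+w(r)\big)\,dr.\tag{2}$$

By Assumption 1, the analytic function $t\mapsto K(t)^\top y$ is not identically zero for any $y\ne0$.

### 2.2 Problem Formulation

A *policy* is a sequence of Borel maps $(x_0,\dots,x_k)\mapsto u_k\in U$. It is *open-loop* if all these maps are constant. Fix a horizon $T\in(0,\infty]$, and read $[0,\infty]$ as $[0,\infty)$ when it is a time interval.

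Let $\mathcal S^{\rm fb}_T$ be the set of initial states from which some policy ensures $p(t)\notin\mathcal A$ for all $t\in[0,T]$ and all disturbance sequences. Let $\mathcal S^{\rm ol}_T\subseteq\mathcal S^{\rm fb}_T$ be the corresponding set for open-loop policies. Thus $\mathcal S^{\rm ol}_T$ is the set on which the tube constraint of [1], imposed at all times, is feasible, and $\mathcal S^{\rm fb}_\infty$ is the maximal robust safe set.

**Problem 3.** Call a plant *lossless* if $\mathcal S^{\rm ol}_T=\mathcal S^{\rm fb}_T$ for all $\tau$, all $T$, and all sets satisfying Assumption 2. Among the plants satisfying Assumption 1, determine the lossless ones and compute their safe sets.

## 3. Realizing Avoidance via One Direction

### 3.1 Coasting Plants and Half-Space Certificates

**Definition 4.** A plant satisfying Assumption 1 is *coasting* if there are a matrix $M$ and numbers $\alpha\in\mathbb R$ and $b_0,b_1\ge0$ such that

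$$H(sI-F)^{-1}G=\frac{b_1s+b_0}{s(s+\alpha)}\,M.$$

Equivalently, $K(t)=\gamma(t)M$, where $\dot\gamma+\alpha\gamma=b_0$ and $\gamma(0)=b_1$.

Examples are $\dot p=-\alpha p+u+w$ and $\ddot p=-\alpha\dot p+u+w$. For a coasting plant, $e^{\alpha t}\gamma(t)$ is nondecreasing, so $\gamma\ge0$. We write $\Gamma(t):=\int_0^t\gamma(r)\,dr$ and call $e:=M(u+w)$ the *net input*.

From $\ddot K+\alpha\dot K=0$ and controllability we get $HF^2=-\alpha HF$. Moreover, $HG=b_1M$ and $HFG=(b_0-\alpha b_1)M$. Hence, on every interval on which $e$ is constant,

$$\dot p=HFx+b_1e,\qquad \ddot p+\alpha\dot p=b_0e.\tag{3}$$

For $y\in\mathbb R^d$, let $u_y\in U$ maximize $y^\top Mu$, and define

$$a(y):=\sigma_U(M^\top y)-\sigma_W(-M^\top y),\qquad \phi(x,y,t):=y^\top f_x(t)+\Gamma(t)\,a(y).$$

Assumption 2 gives $a(y)\ge0$. By (2), $\phi(x,y,t)$ is the smallest value of $y^\top p(t)$ over all disturbances when the constant input $u_y$ is applied. For a unit vector $y$, define the closed convex set

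$$\mathcal H_T(y):=\{x\mid \phi(x,y,t)\ge\sigma_{\mathcal A}(y)\ \text{ for all }t\in[0,T]\}.\tag{4}$$

Since $\mathcal A$ is open, it misses the half-space $\{q\mid y^\top q\ge\sigma_{\mathcal A}(y)\}$. Therefore $u_y$ is safe from every state in $\mathcal H_T(y)$, and $\mathcal H_T(y)\subseteq\mathcal S^{\rm ol}_T$.

### 3.2 Necessity of the Certificates

We first show that any safe path yields a half-space certificate, even if the path itself winds around the obstacle.

**Lemma 5.** Consider a coasting plant, a nonempty open convex set $\mathcal A$, a horizon $T<\infty$, and a compact set $E\subset\mathbb R^d$ with $0\in E$. Suppose that some sampled net input with values in $E$ gives, from $x$, a path with $p(t)\notin\mathcal A$ on $[0,T]$. Then there is a unit vector $y$ such that

$$y^\top f_x(t)+\Gamma(t)\,\sigma_E(y)\ge\sigma_{\mathcal A}(y)\qquad\text{for all }t\in[0,T].\tag{5}$$

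*Proof.* In steps 1)–3), assume that the path has distance at least $\delta>0$ from $\mathcal A$. Dots denote right derivatives, and $L>0$ bounds $\|\dot p\|$ on $[0,T)$.

1\) *Choice of $y$.* Call $t\in[0,T)$ *clear* if the ray $\{p(t)+r\dot p(t)\mid r\ge0\}$ misses $\mathcal A$. This is the test that defines velocity obstacles [17]. If clear times exist, there is a first one $t^*$, because $\dot p$ is right-continuous and $\mathcal A$ is open. In that case, choose a unit vector $y$ such that $y^\top q\ge\sigma_{\mathcal A}(y)$ on the ray at $t^*$. If no time is clear, set $t^*=T$ and choose a unit vector $y$ with $y^\top p(T)\ge\sigma_{\mathcal A}(y)$.

Put $P(t):=y^\top p(t)-\sigma_{\mathcal A}(y)$. Then $P(t^*)\ge0$, and $\dot P(t^*)\ge0$ if $t^*<T$.

2\) *Before $t^*$.* For each $t<t^*$ there is $r\ge0$ with $p(t)+r\dot p(t)\in\mathcal A$. Necessarily $r\ge\delta/L$, and $P(t)+r\dot P(t)\le0$. Hence

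$$P(t)<0\ \Longrightarrow\ \dot P(t)\le-\frac{P(t)}r\le-\frac L\delta\,P(t).$$

Thus $e^{Lt/\delta}P(t)$ is nonincreasing on every subinterval of $[0,t^*]$ on which $P<0$. A negative value of $P$ would therefore persist up to $t^*$, contradicting $P(t^*)\ge0$. So $P\ge0$ on $[0,t^*]$.

3\) *After $t^*$.* Let $e^*\in E$ maximize $y^\top e$. Consider the comparison input that equals $e(\cdot)$ before $t^*$ and $e^*$ from $t^*$ on, and let $\tilde P$ be the corresponding function. It agrees with $P$ on $[0,t^*]$. If $t^*<T$, then (3) and $0\in E$ give

$$\dot{\tilde P}(t^*)=\dot P(t^*)+b_1y^\top\big(e^*-e(t^*)\big)\ge0,\qquad \ddot{\tilde P}+\alpha\dot{\tilde P}=b_0\,\sigma_E(y)\ge0\quad\text{on }(t^*,T).$$

Hence $e^{\alpha t}\dot{\tilde P}(t)$ is nondecreasing and nonnegative after $t^*$, and $\tilde P\ge0$ on all of $[0,T]$. Since $\gamma\ge0$ and the comparison input takes values in $E$, (2) gives

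$$0\le\tilde P(t)\le y^\top f_x(t)+\Gamma(t)\sigma_E(y)-\sigma_{\mathcal A}(y),$$

which is (5).

4\) *Zero clearance.* The set $\mathcal A_\delta:=\{q\mid q+\delta\mathbb B\subset\mathcal A\}$ is open and convex, is nonempty for small $\delta$, and has distance at least $\delta$ from the path. Steps 1)–3) give unit vectors $y_\delta$ that satisfy (5) for $\mathcal A_\delta$. Let $y$ be a limit point as $\delta\to0$. Each $q\in\mathcal A$ belongs to $\mathcal A_\delta$ for all small $\delta$, so $y^\top f_x(t)+\Gamma(t)\sigma_E(y)\ge y^\top q$. Taking the supremum over $q$ proves (5). ∎

Step 3) explains the name: a coasting plant that has stopped approaching a hyperplane can keep from approaching it.

The next lemma handles the disturbance. The difficulty is that $a$ is a difference of support functions and need not be convex, so it cannot simply take the place of $\sigma_E$.

**Lemma 6.** Consider a coasting plant under Assumption 2. Let $T<\infty$, and suppose that $x\notin\mathcal H_T(y)$ for every unit vector $y$. Then there are a compact set $E\ni0$ and a number $\eta>0$ such that:

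1. no unit vector satisfies (5);
2. for every $u\in U$ there is $w_u\in W$ such that $M(u+w)\in E$ whenever $\|w-w_u\|\le\eta$.

*Proof.* Define the net input required in direction $y$ by

$$\rho(y):=\inf\{c\ge0\mid y^\top f_x(t)+\Gamma(t)c\ge\sigma_{\mathcal A}(y)\ \text{ for all }t\in[0,T]\},$$

with $\inf\emptyset=\infty$. Since $\Gamma\ge0$, the epigraph of $\rho$ is the set of pairs $(y,c)$ with $c\ge0$ that satisfy these inequalities. This set is a closed convex cone. Hence $\rho$ is sublinear and lower semicontinuous with $\rho(0)=0$, and $\rho=\sigma_D$ for a closed convex set $D$.

The hypothesis gives $\rho>a$ on the unit sphere. By lower semicontinuity and compactness, $\rho\ge a+\epsilon$ there for some $\epsilon>0$. Since $D-MW$ is closed and convex, this means

$$MU+\epsilon\mathbb B\subseteq D-MW.$$

Choose $\varrho>\epsilon$ with $MU+MW+\epsilon\mathbb B\subseteq\varrho\mathbb B$. The inclusion remains true when $D$ is replaced by $D_0:=D\cap\varrho\mathbb B$. Using $a\ge0$, we obtain on the unit sphere

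$$\epsilon\le a+\epsilon\le\sigma_{D_0}\le\min\{\rho,\varrho\}.$$

Set $\theta:=\epsilon/\varrho$ and $E_0:=(1-\theta)D_0$. On the unit sphere,

$$0\le a\le\sigma_{E_0}\le\rho-\theta\epsilon.$$

Let $E:=E_0+\tfrac12\theta\epsilon\,\mathbb B$. Then $0\in E$ and $0\le\sigma_E<\rho$ on the sphere, which proves the first claim. The inequality $a\le\sigma_{E_0}$ means $MU\subseteq E_0-MW$. So each $u\in U$ has some $w_u\in W$ with $M(u+w_u)\in E_0$, and the second claim holds with $\eta=\theta\epsilon/(2\|M\|)$. ∎

**Theorem 7 (One Direction Suffices).** For a coasting plant under Assumption 2, every sampling period $\tau>0$ and every $T\in(0,\infty]$,

$$\mathcal S^{\rm fb}_T=\mathcal S^{\rm ol}_T=\bigcup_{\|y\|=1}\mathcal H_T(y).\tag{6}$$

The constant input $u_y$ is safe on $[0,T]$ from every state in $\mathcal H_T(y)$. If the $w_k$ are i.i.d. with a law $\mathbb P_w$ whose support is $W$, then from every state outside (6), every policy enters $\mathcal A$ during $[0,T]$ with positive probability.

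*Proof.* We have seen that $u_y$ is safe on $\mathcal H_T(y)$, so the union is contained in $\mathcal S^{\rm ol}_T\subseteq\mathcal S^{\rm fb}_T$.

Let $x$ lie outside the union. The sets $\{y\mid\|y\|=1,\ x\in\mathcal H_{T'}(y)\}$ are compact and decrease with $T'$. If $T=\infty$, their intersection over finite $T'$ is empty, so one of them is empty. We may therefore assume $T<\infty$.

Take $E$ and $\eta$ from Lemma 6. By Lemma 5, every path whose first $N:=\lceil T/\tau\rceil$ net inputs lie in $E$ enters $\mathcal A$ during $[0,T]$. Against any policy, the choice $w_k=w_{u_k}$ produces such a path. Hence $x\notin\mathcal S^{\rm fb}_T$.

For the last claim, cover $W$ by finitely many balls of radius $\eta/2$ with centers in $W$. Each has positive probability, so $\beta:=\inf_{w\in W}\mathbb P_w(w+\eta\mathbb B)>0$. Since $w_k$ is independent of the history that determines $u_k$, the first $N$ net inputs lie in $E$ with probability at least $\beta^N$. ∎

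The right-hand side of (6) does not contain $\tau$. Slower sampling, and even the loss of all measurements after time zero, therefore leaves the safe set unchanged. Note that the theorem concerns the set of safe initial states. Feedback can still reduce the cost of avoidance.

## 4. Characterization of Lossless Plants

We now show that every other plant fails to be lossless, even for bounded obstacles and for inputs that strictly dominate the disturbance.

**Definition 8.** A plant has a *gap* if there are a state $x$, a finite horizon $T$, and sets satisfying Assumption 2 such that:

- $\mathcal A$ is bounded;
- $W$ is a ball centered at the origin and contained in the interior of $U$;
- $x\in\mathcal S^{\rm fb}_T\setminus\mathcal S^{\rm ol}_T$ for all sufficiently small $\tau$.

The idea is to add a large ball to both $U$ and $W$. Fast feedback cancels the added disturbance. An open-loop input must instead spend nearly all of its added authority on pushing the tube along the separating direction, and it must do so for all prediction times at once. We write $p_u$ for the disturbance-free position under an input $u(\cdot)$.

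**Lemma 9.** Suppose that the plant has no gap. Let $U_0\ni0$ be compact and convex, let $\mathcal A$ be nonempty, open and convex, and let $T<\infty$. Suppose that for some constant $u^0\in U_0$, the path $p_{u^0}([0,T])$ from $x$ has positive distance from $\mathcal A$. Then there are measurable functions $\bar u:[0,T]\to U_0$ and $\nu:[0,T]\to\mathbb B$ such that, for each $t\in(0,T]$, some unit vector $y_t$ satisfies

$$y_t^\top p_{\bar u}(t)\ge\sigma_{\mathcal A}(y_t),\tag{7a}$$

$$y_t^\top K(t-r)\,\nu(r)=\|K(t-r)^\top y_t\|\quad\text{for almost every }r\in(0,t).\tag{7b}$$

*Proof.* Let $L$ bound $\|K\|$ and $\|\dot K\|$ on $[0,T]$. For each integer $j\ge1$, put

$$W_j:=j\mathbb B,\qquad U_j:=U_0+(j+1/j)\mathbb B.$$

1\) *Feedback is safe.* For small $\tau$, the matrix $\int_0^\tau e^{Fr}dr$ is invertible, so the sampled states reveal $Gw_{k-1}$. Let $\hat w_{k-1}\in W_j$ be the least-norm vector with $G\hat w_{k-1}=Gw_{k-1}$. Apply $u_k=u^0-\hat w_{k-1}$, with $\hat w_{-1}=0$. Setting $w=0$ at negative times and $t':=\max\{t-\tau,0\}$, we get

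$$
\begin{aligned}
p(t)-p_{u^0}(t)&=\int_0^tK(t-r)\big(w(r)-w(r-\tau)\big)dr\\
&=\int_0^{t'}\big(K(t-r)-K(t-r-\tau)\big)w(r)\,dr+\int_{t'}^tK(t-r)w(r)\,dr .
\end{aligned}
$$

The norm of this vector is at most $jL(T+1)\tau$. Hence $x\in\mathcal S^{\rm fb}_T$ for all small $\tau$.

2\) *Some open-loop input is safe.* For fixed $j$, the positions reachable by time $T$ are bounded independently of $\tau$. Intersecting $\mathcal A$ with a large open ball therefore does not affect whether $x$ belongs to either safe set. Since there is no gap, some open-loop input is safe for some period $\tau_j\le j^{-2}$. Write it as $\bar u_j+(j+1/j)\nu_j$, with $\bar u_j$ in $U_0$ and $\nu_j$ in $\mathbb B$.

Along a subsequence, $\bar u_j$ and $\nu_j$ converge weakly in $L^2$ to functions $\bar u$ and $\nu$. By convexity, these take values in $U_0$ and $\mathbb B$.

3\) *Passage to the limit.* Fix $t\in(0,T]$. The cross-section of the $j$th tube at time $t$ is convex and misses $\mathcal A$. So some unit vector $y_j$ satisfies

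$$y_j^\top p_{\bar u_j}(t)+\Big(j+\frac1j\Big)\int_0^ty_j^\top K(t-r)\nu_j(r)\,dr-j\sum_I\Big\|\int_IK(t-r)^\top y_j\,dr\Big\|\ge\sigma_{\mathcal A}(y_j),$$

where $I$ runs over the sampling intervals intersected with $[0,t]$. On each $I$, the integrand differs from its mean by at most $L\tau_j$. The sum is therefore at least $\int_0^t\|K(t-r)^\top y_j\|dr-LT\tau_j$, and

$$y_j^\top p_{\bar u_j}(t)-\sigma_{\mathcal A}(y_j)+\frac{2LT}j\ \ge\ j\int_0^t\Big(\|K(t-r)^\top y_j\|-y_j^\top K(t-r)\nu_j(r)\Big)dr\ \ge\ 0.$$

Pass to a further subsequence along which $y_j\to y_t$. Lower semicontinuity of $\sigma_{\mathcal A}$ gives (7a). The left-hand side is bounded above, because $\sigma_{\mathcal A}$ is bounded below on the sphere. Hence the integral tends to zero. Its limit is the same integral with $y_t$ and $\nu$, whose integrand is nonnegative. This gives (7b). ∎

**Theorem 10 (Lossless Plants).** Under Assumption 1, every plant that is not coasting has a gap. Consequently, a plant is lossless if and only if it is coasting.

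*Proof.* Coasting plants are lossless by Theorem 7, and lossless plants have no gap. It remains to show that a plant without a gap is coasting.

1\) *The impulse response is $\gamma(t)M$ with $\gamma\ge0$.* Fix a unit vector $y$ and put $\ell(t):=K(t)^\top y$. Apply Lemma 9 with $x=0$, $U_0=\{0\}$, $\mathcal A=\{q\mid y^\top q<-1\}$, and any $T\ge2$. The only unit vector at which $\sigma_{\mathcal A}$ is finite is $y$, so (7a) forces $y_t=y$.

Choose $r\in(0,1)$ outside the null sets in (7b) for all rational $t$. By continuity, $\nu(r)^\top\ell(t)=\|\ell(t)\|$ for all $t\in[0,T-1]$. Thus $\ell(t)=\|\ell(t)\|\,\nu(r)$ on that interval. Since $T$ is arbitrary and $\ell$ does not vanish identically on $[0,1]$, all values of $\ell$ on $[0,\infty)$ lie on one ray from the origin.

Let $M:=\int_0^1K(t)\,dt$. For every $y\neq0$ it follows that $M^\top y\ne0$ and that $K(t)^\top y=c(t,y)M^\top y$ with $c(t,y)\ge0$. For linearly independent $y_1,y_2$, comparing this identity at $y_1$, $y_2$ and $y_1+y_2$ gives $c(t,y_1)=c(t,y_2)$. Hence $K(t)=\gamma(t)M$, where $M$ has rank $d$ and $\gamma$ is analytic, nonnegative and not identically zero.

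2\) *The direction in Lemma 9 is constant.* The zeros of $\gamma$ are isolated, so (7b) now says that $\nu(r)=M^\top y_t/\|M^\top y_t\|$ for almost every $r\in(0,t)$. Since $M^\top$ is injective, $y_t$ does not depend on $t$. By (7a) and continuity at $t=0$, every application of Lemma 9 therefore gives an input $\bar u$ with

$$\operatorname{conv}p_{\bar u}([0,T])\cap\mathcal A=\emptyset.\tag{8}$$

3\) *The function $\gamma$ satisfies $\dot\gamma+\alpha\gamma=b_0$.* Let $\xi_1,\xi_2$ be the first two coordinate vectors of $\mathbb R^d$, and choose $u^1,u^2$ with $Mu^i=\xi_i$. The free path from $x=Gu^1+FGu^2$ is

$$f_x(t)=\gamma(t)\xi_1+\dot\gamma(t)\xi_2.$$

Suppose that the planar curve $f_x([0,1])$ does not lie on a line. Its convex hull then has positive area, whereas the curve has zero area. Choose a point of the hull that is not on the curve, and let $\mathcal A$ be a sufficiently small open ball around it. Lemma 9 with $U_0=\{0\}$ and $T=1$ then contradicts (8).

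So the curve lies on a line, and a nontrivial linear combination of $\gamma$ and $\dot\gamma$ is constant. If $\gamma$ is constant, the plant is coasting with $\alpha=b_0=0$. Otherwise, by analyticity, $\dot\gamma+\alpha\gamma=b_0$ on $[0,\infty)$ for some real $\alpha$ and $b_0$, and $b_1:=\gamma(0)\ge0$.

4\) *The coefficient $b_0$ is nonnegative.* Let $\gamma$ be nonconstant, and suppose that $b_0<0$. If $\alpha\ge0$, then $\dot\gamma\le b_0$, which contradicts $\gamma\ge0$. So $\alpha<0$. Since $\dot\gamma(t)=\dot\gamma(0)e^{-\alpha t}$ and $\gamma\ge0$, we must have $\dot\gamma>0$.

Take $x=Gu^1$, $U_0=\operatorname{conv}\{0,u^2\}$, $u^0=u^2$ and $T=1$. The path $p_{u^0}(t)=\gamma(t)\xi_1+\Gamma(t)\xi_2$ is a graph over the first axis, with slope $\gamma/(b_0-\alpha\gamma)$. The derivative of this slope with respect to $\gamma$ is $b_0/(b_0-\alpha\gamma)^2<0$, so the graph is strictly concave. The segment

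$$\Sigma:=\Big\{\tfrac{\gamma(0)+\gamma(1)}2\,\xi_1+c\,\xi_2\ \Big|\ 0\le c\le\tfrac{\Gamma(1)}2\Big\}$$

therefore lies strictly below the graph. Let $\mathcal A$ be a sufficiently thin open convex neighborhood of $\Sigma$, so that Lemma 9 applies. For every input $\bar u$ with values in $U_0$, the midpoint of $p_{\bar u}(0)$ and $p_{\bar u}(1)$ lies in $\Sigma$. This contradicts (8), and hence $b_0\ge0$. ∎

In particular, there are gaps for integrator chains of order three or more, for masses attached to springs, and for point masses whose drag differs between axes. Together, Theorems 7 and 10 also link the two questions of Section 1. If open-loop tubes are always lossless for a plant, then it never needs more than one dual direction.

## 5. Tractable Certificates and RAS Synthesis

### 5.1 Exact Avoidance Certificate

In [1], the avoid set is a sublevel set of a convex function $g$. The worst value of $g$ on one cross-section of the tube is expressed there through the conjugate $g^*(y)=\sup_q(y^\top q-g(q))$. For coasting plants, an identity of the same form holds for the entire feedback game.

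**Corollary 11.** Consider a coasting plant, sets $U$ and $W$ as in Assumption 2, a convex function $g:\mathbb R^d\to\mathbb R$, and $T\in(0,\infty]$. For every initial state $x$,

$$\sup_{\text{policies}}\ \inf_{w_0,w_1,\dots\in W}\ \inf_{t\in[0,T]}g(p(t))=\sup_{y\in\mathbb R^d}\ \inf_{t\in[0,T]}\big(\phi(x,y,t)-g^*(y)\big).\tag{9}$$

*Proof.* Under the input $u_y$ we have $g(p(t))\ge y^\top p(t)-g^*(y)\ge\phi(x,y,t)-g^*(y)$. This proves "$\ge$".

Conversely, let $c$ be a real number below the left-hand side. If $c\le\inf g=-g^*(0)$, then $y=0$ shows that the right-hand side is at least $c$. Otherwise $\mathcal A:=\{g<c\}$ is nonempty, open and convex, and Theorem 7 gives a unit vector $y$ with $x\in\mathcal H_T(y)$.

On the half-space $\{q\mid y^\top q\ge\sigma_{\mathcal A}(y)\}$ we have $g\ge c$. Lagrange duality for this affine constraint gives $\mu\ge0$ such that $g(q)-\mu(y^\top q-\sigma_{\mathcal A}(y))\ge c$ for all $q$. Equivalently, $g^*(\mu y)\le\mu\sigma_{\mathcal A}(y)-c$. Hence $\phi(x,\mu y,t)-g^*(\mu y)\ge c$ for all $t\in[0,T]$. ∎

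Identity (9) is a Hopf-type formula for a game whose payoff is a minimum over time. The minimum over time is taken inside the supremum over $y$, which expresses that one direction serves the whole horizon.

### 5.2 Robust MPC Reformulation

Fix a unit vector $y$, a horizon $N\ge1$, and a convex cost $J_x$ of the inputs, such as the quadratic tracking cost of [1]. Let $\hat p$ be the disturbance-free position from $x$ under the inputs $u_0,\dots,u_{N-1},u_y,u_y,\dots$. Consider

$$
\begin{aligned}
\min_{u_0,\dots,u_{N-1}\in U}\quad&J_x(u_0,\dots,u_{N-1})\\
\text{s.t.}\quad&y^\top\hat p(t)-\Gamma(t)\,\sigma_W(-M^\top y)\ge\sigma_{\mathcal A}(y)\quad\text{for all }t\ge0.
\end{aligned}\tag{10}
$$

**Corollary 12.** For a coasting plant under Assumption 2 and every $N\ge1$:

1. problem (10) is convex, and it is feasible exactly when $x\in\mathcal H_\infty(y)$;
2. for every disturbance, the first input of any feasible solution avoids $\mathcal A$ on $[0,\tau]$ and leads to a state at which (10) is feasible with the same $y$;
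3. the union of the feasible sets over all unit vectors $y$ is $\mathcal S^{\rm fb}_\infty$.

*Proof.* 1) The left-hand side of the constraint is affine in the inputs. It is at most $\phi(x,y,t)$, with equality when every input is $u_y$.

2\) The constraint says that the input sequence keeps $y^\top p\ge\sigma_{\mathcal A}(y)$ forever, for all disturbances. After any $w_0$, the remaining inputs have the same property from the successor state. So $(u_1,\dots,u_{N-1},u_y)$ is feasible there.

3\) This follows from the first claim and Theorem 7. ∎

The direction may be replaced by any other feasible direction at any sampling instant.

If $U$ is a polytope, a feasible direction can be found by solving one convex feasibility problem in $d$ variables for each vertex $u^i$. To see this, replace $a(y)$ in (4) by the concave function $y^\top Mu^i-\sigma_W(-M^\top y)$. Normalize by $y^\top(Hx-q_0)=1$ for a fixed $q_0\in\mathcal A$. This normalization loses nothing, because every certificate satisfies $y^\top Hx\ge\sigma_{\mathcal A}(y)>y^\top q_0$.

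**Case 1: Single Integrator.** Here $f_x(t)=p$ and $\Gamma(t)=t$, so the safe set is the complement of $\mathcal A$. The constraint in (10) is piecewise affine in $t$ and nondecreasing after $N\tau$. It reduces to $N+1$ linear inequalities.

**Case 2: Double Integrator.** Here $x=(p,v)$, $f_x(t)=p+tv$ and $\Gamma(t)=t^2/2$. Thus $(p,v)\in\mathcal S^{\rm fb}_\infty$ if and only if some unit vector $y$ satisfies

$$y^\top p\ge\sigma_{\mathcal A}(y),\qquad y^\top v\ge-\sqrt{2a(y)\big(y^\top p-\sigma_{\mathcal A}(y)\big)}.\tag{11}$$

The constraint in (10) requires a quadratic polynomial to be nonnegative on each of $N+1$ intervals, which is second-order cone representable. When $W=\{0\}$ and $U$ is a centered ball, (11) is the nonnegativity of the hyperplane barrier function in [13]. Theorem 7 therefore shows that, for one static convex obstacle, those barrier functions taken over all orientations cover the maximal safe set.

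### 5.3 Realizing RAS Tasks via Switching

Corollary 12 guarantees avoidance only. We now add the reach and stay requirements for the plants

$$\dot p=u+w\qquad\text{and}\qquad\ddot p=-\alpha\dot p+u+w,\quad\alpha\ge0,\tag{12}$$

with $d\ge2$. The specification $\Diamond\Box\mathcal R\wedge\Box\neg\mathcal A$ means that $p(t)\notin\mathcal A$ for all $t$, and that $p(t)\in\mathcal R$ for all large $t$.

**Assumption 13 (Stay with Slack).** The set $\mathcal A$ is bounded, and the target $\mathcal R\subset\mathbb R^d$ is compact, convex and disjoint from $\mathcal A$. There are a state $x_{\mathcal R}$, a number $\epsilon>0$ and a policy $\pi_{\mathcal R}$ that keeps $p(t)\in\mathcal R$ from $x_{\mathcal R}$, for all times and disturbances, using only inputs with $u+\epsilon\mathbb B\subseteq U$.

Compared with the robust invariance assumed in [1], this requires staying from only one state, but with some input to spare.

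**Theorem 14 (Exact RAS Domain).** For the plants (12), under Assumptions 2 and 13, the following are equivalent:

1. $x\in\mathcal H_\infty(y)$ for some unit vector $y$;
2. some policy satisfies $\Diamond\Box\mathcal R\wedge\Box\neg\mathcal A$ from $x$ for every disturbance sequence;
3. for a given i.i.d. disturbance law with support $W$, some policy satisfies this specification from $x$ almost surely.

*Proof.* The second statement implies the third, and the third implies the first by Theorem 7. Let $x\in\mathcal H_\infty(y)$. We use the decomposition into nominal and error dynamics from tube MPC [4].

1\) *Escape.* For the plants (12), take $M=I$. Then $\Gamma(t)\to\infty$, and every free response is $o(\Gamma(t))$. Under a constant disturbance that minimizes $y^\top w$, the policy $\pi_{\mathcal R}$ gives

$$y^\top p(t)\le y^\top f_{x_{\mathcal R}}(t)+\Gamma(t)\big(a(y)-\epsilon\big).$$

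Since $\mathcal R$ is bounded, $a(y)\ge\epsilon$. So the input $u_y$ is safe from $x$ and drives $y^\top p(t)$ to infinity, uniformly in the disturbances. For the second-order plant, it also keeps $y^\top v(t)\ge-\|v(0)\|$, where $v=\dot p$.

2\) *Nominal maneuvers.* Consider the second-order plant without disturbance and with inputs in $\epsilon\mathbb B$. Orthogonal components are decoupled.

A velocity component can be brought to zero without changing sign, by using full deceleration followed by a reduced input in the last period. From speed at most $V$, the distance covered is at most $\Delta:=V(V/\epsilon+\tau)$. We take $V:=\|v(0)\|+\|v_{\mathcal R}\|$, where $v_{\mathcal R}$ is the velocity at $x_{\mathcal R}$.

From rest, two consecutive inputs $\nu$ and $-e^{-\alpha\tau}\nu$ move the position monotonically by a fixed positive multiple of $\nu$ and end at rest. By repeating this, the plant can follow any polygonal path exactly in finite time. The single integrator can do so directly, and for it we put $\Delta:=0$.

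3\) *Switch.* Let $\mathcal A':=\mathcal A-\mathcal R$. This set is bounded, open and convex, and it does not contain $0$. Apply $u_y$ until the first sampling instant at which

$$y^\top p\ge\sigma_{\mathcal A'}(y)+\sigma_{\mathcal R}(y)+\Delta.$$

At that instant, start a simulated copy $\zeta$ of the plant at $x_{\mathcal R}$. Drive it by $\pi_{\mathcal R}$ and by the true disturbances, which the sampled states reveal because $B$ is injective. To the real plant, apply the input of the copy plus a correction in $\epsilon\mathbb B$.

Then $z:=x-\zeta$ obeys the disturbance-free dynamics with the correction as its input, and $p(t)\in Hz(t)+\mathcal R$ at all times. It therefore suffices to steer $z$ to $0$ while keeping $Hz\notin\mathcal A'$.

4\) *Return.* At the switch, $y^\top Hz\ge\sigma_{\mathcal A'}(y)+\Delta$. For the second-order plant, the velocity of $z$ along $y$ is at least $-V$. Stop this component first, and then the remaining velocity. Throughout, $Hz$ stays in the half-space $\{q\mid y^\top q\ge\sigma_{\mathcal A'}(y)\}$, which misses $\mathcal A'$.

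This half-space contains a vertex of a fixed cube that encloses $\mathcal A'$. Move straight to that vertex, and then follow a fixed polygonal path to $0$ outside $\mathcal A'$. Such a path exists because every point outside $\mathcal A'$ is the origin of a ray that misses $\mathcal A'$, and the exterior of a large ball is polygonally connected for $d\ge2$. From then on, the zero correction keeps $z=0$, so $p(t)\in\mathcal R$. ∎

The argument in step 1), with $\epsilon=0$, shows that $-W\subseteq U$ is necessary for the plants (12) to stay robustly in any bounded target. For RAS tasks on these plants, that part of Assumption 2 is thus no restriction.

Along the closed loop, every sampled state lies in $\mathcal S^{\rm fb}_\infty$, since the rest of the policy is safe from it. The construction can therefore be restarted whenever the context changes, provided that the obstacle stays the same and the new target satisfies Assumption 13.

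## 6. Examples

All examples are computed by hand. The first returns to the robot of Section 1. The other two show that losslessness can fail for unmatched disturbances and for several obstacles.

**Example 15 (Approaching a pillar).** Consider the planar double integrator with $U=\bar u\mathbb B$, $W=\bar w\mathbb B$ and $a:=\bar u-\bar w>0$. Let $\mathcal A$ be the open disc of radius $R$ about the origin. Let $p=(L,0)$ and $v=(-V,0)$, with $L\ge R$ and $V\ge0$. If $c$ is the first coordinate of $y$, then (11) reads $V^2c^2\le2a(Lc-R)$. Maximizing $(Lc-R)/c^2$ over $0<c\le1$ shows that some feedback is safe if and only if

$$V^2\le\begin{cases}2a(L-R),&R\le L\le2R,\\[2pt] aL^2/(2R),&L\ge2R.\end{cases}$$

In the first range the robot should brake. In the second it should swerve with a constant thrust for which $c=2R/L$.

**Example 16 (Unmatched disturbance).** Let $\dot p=v+w$ and $\dot v=u$ in the plane, with

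$$\tau=\tfrac12,\qquad W=\{0\}\times[-1,1],\qquad U=[-0.01,10^5]\times[-1,1].$$

Let $\mathcal A$ be the open disc of radius $0.01$ about the origin, and start from $p=(-1.9,0)$ and $v=(1,0)$.

Under any open-loop input, $p_1$ does not depend on the disturbance, and $p_1(2)\ge0.08$. So $p_1(t_0)=0$ for some $t_0\in(0,2)$. The disturbance-free value of $|p_2(t_0)|$ is at most $t_0^2/2\le t_0$. A constant disturbance therefore produces $p(t_0)=0$, and no open-loop input is safe.

With feedback, apply $u=(0,1)$ until the first $t\in\{1,\tfrac32\}$ at which $|p_2(t)|\ge\tfrac1{16}$. Such a time exists because, under this input,

$$p_2(\tfrac32)-p_2(1)\ge\int_1^{3/2}(t-1)\,dt=\tfrac18.$$

At that time $p_1\in[-0.9,-0.4]$. Then apply $u=(10^5,0)$ forever. For the next $0.01$ time units, $|p_2|\ge\tfrac1{16}-0.025>0.01$, and afterwards $p_1>4$. This policy is safe for all time.

**Example 17 (Two obstacles).** Place the single integrator of [1], with $\tau=1$, $\|u\|_\infty\le0.15$ and $\|w\|_\infty\le0.03$, on the center line of a corridor of width $1$ between two half-planes. Every open-loop tube has width $0.06\,t$, so none is safe for $17$ steps. The feedback $u_k=-w_{k-1}$, with $u_0=0$, stays within $0.03$ of the center line forever. Theorem 7 thus does not extend to unions of convex obstacles, such as the walls of a workspace.

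## 7. Conclusions

We determined when open-loop tubes lose nothing in avoiding one convex obstacle at all times, for controllable linear plants with a position of dimension at least two and with matched, dominated disturbances. This holds for all sets, horizons and sampling periods exactly when the transfer matrix is $\frac{b_1s+b_0}{s(s+\alpha)}M$ with $b_0,b_1\ge0$. For these plants, a constant input and one dual direction describe the maximal safe set, and fixing the direction makes the MPC problem convex and robustly recursively feasible. For the integrator plants (12), under Assumption 13, the same set is the exact domain of the RAS task. The results do not cover unmatched disturbances, further state constraints, or avoidance imposed only at sampling instants.
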